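# Set-based MPC with horizon one: exponential tracking from the whole asymptotically null-controllable set of a constrained LTI system

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a set-based model predictive controller for stabilizable discrete-time linear systems whose state and input constraints are compact convex sets with the origin in their interiors. It works in any dimension and with any horizon, including one. It uses two sets, neither of which depends on the setpoint: a small ellipsoid and the maximal control invariant set, which need not be polytopic or contractive. From every state that can be steered admissibly towards the origin, the closed loop converges to any prescribed admissible steady state, at a geometric rate common to all steady states. Every strictly admissible setpoint is exponentially stable, and its domain of attraction is exactly the largest that any controller can have. The main device is a constraint that keeps the input a fixed fraction away from the relative boundary of a set of safe inputs. A third-order example shows that no semialgebraic state feedback, and hence no fixed quadratic program, attains this domain in general.

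## 1. Introduction

Model Predictive Control (MPC) usually obtains stability from a terminal constraint. With a short horizon, this constraint excludes many states that the plant could bring to the setpoint. It is natural to ask whether a fixed horizon can recover all of them, without redesign when the setpoint changes.

*MPC for Tracking* (MPCT) [11] handles setpoint changes through an artificial steady state. Its domain depends on the horizon, and its standard theory covers strictly admissible setpoints [9]. Sequences of terminal sets enlarge the domain for one fixed setpoint [10]. Anderson, D'Jorge, González, Ferramosca and Actis [1] combine the two ideas. They divide the states that can reach an equilibrium into layers, in general infinitely many. Their main theorem asserts attractivity on the union of the layers, provided that the innermost set is contractive.

Another line of work uses one large terminal set. Grammatico and Pannocchia [7] allow any horizon and work on a contractive polytope that approximates the maximal domain. Schulze Darup and Mönnigmann [15] replace contractivity by a horizon equal to the state dimension, which covers interior states of the maximal control invariant set (see also the account in [8]). Johansson and Taghavian [8] cover that whole set when it is a polytope and a certain semidefinite program is feasible. Mulagaleti et al. [12] obtain large terminal regions from tubes with a contraction factor below one. Without terminal ingredients, each compact subset of the interior is covered by a sufficiently long horizon [4].

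These results do not give the exact maximal domain for a general system. That domain can be neither open nor closed. It can contain states that must stay on the boundary of the maximal control invariant set for arbitrarily many steps, so that no fixed horizon sees them reach the interior (Section 4.1).

In this paper we give a controller that treats these states as well. We assume stabilizability and compact convex constraints with the origin in their interiors. Compared with [1, Theorem 3.8 and Corollary 3.9], we obtain the following.

- The contractivity assumption is removed, and the layers are replaced by two sets. Horizon one suffices in every dimension.
- Convergence holds from every asymptotically null-controllable state to every admissible steady state, even one with active constraints. The rate is geometric, explicit and independent of the setpoint.
- For *regular* setpoints, which include all strictly admissible ones, the domain of attraction is exactly maximal and stability is exponential. The settling time, for a fixed small tolerance, is bounded by an affine function of the minimum time.

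Several ingredients are known. The gauge centered at the setpoint comes from Blanchini and Miani [3]. Splitting the state between an outer and an inner set is the idea of interpolating control [13]. A decay constraint on the first predicted state is used in [7]. The new ingredients are a Lyapunov function whose rate is uniform in the setpoint, and a centering constraint on the input. The latter forces the closed loop to contain, as a convex component, a definite fraction of *every* admissible trajectory. It is a convex analogue of randomizing over all safe moves in reachability games [2].

Section 2 contains the definitions and recalls the result of [1]. Section 3 describes the controller, and the main theorem is proved in Section 3.2. Examples and conclusions are in Sections 4 and 5.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2:=x'Qx$ and $I_i:=\{0,\dots,i\}$. Sums of sets are Minkowski sums, and $\Gamma-\Gamma:=\{v-v':v,v'\in\Gamma\}$. We often use that $a\Omega+b\Omega=(a+b)\Omega$ for convex $\Omega$ and $a,b\ge0$.

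## 2. Problem statement and preliminaries

Consider the system

$$x(i+1)=Ax(i)+Bu(i),\qquad x(i)\in\mathcal X\subset\mathbb R^n,\quad u(i)\in\mathcal U\subset\mathbb R^m, \tag{2.1}$$

with measured state. The following assumption is in force throughout.

**Assumption 2.1.** *The pair $(A,B)$ is stabilizable. The sets $\mathcal X$ and $\mathcal U$ are compact and convex, and contain the origin in their interiors.*

A *setpoint* is an element $(x^*,u^*)$ of

$$\mathcal Z_s:=\{(x,u)\in\mathcal X\times\mathcal U: x=Ax+Bu\}.$$

It is *strictly admissible* if it lies in $\operatorname{int}\mathcal X\times\operatorname{int}\mathcal U$. The projection of $\mathcal Z_s$ onto the state space is $\mathcal X_s$. An *admissible trajectory* satisfies (2.1) for all $i\ge0$. Convex combinations of admissible trajectories are admissible. For $\Omega\subseteq\mathcal X$, let $S_i(\Omega)$ be the set of states that can be steered to $\Omega$ in $i$ steps within the constraints.

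**Definition 2.2 (Maximal sets).** *The maximal control invariant set $\mathcal C$ consists of the initial states of admissible trajectories. The maximal domain of attraction $\mathcal D(x^*)$ consists of the initial states of admissible trajectories that converge to $x^*$. We write $\mathcal D:=\mathcal D(0)$.*

The set $\mathcal C$ is convex. It is compact, being the projection of a closed subset of $\mathcal X\times\mathcal U^{\mathbb N}$. It contains $\mathcal X_s$ and every admissible trajectory. No controller that respects the constraints can attract a state outside $\mathcal D(x^*)$ to $x^*$.

Fix a gain $K$, numbers $\gamma\in[0,1)$ and $r\ge1$, and a compact convex set $\mathcal E=-\mathcal E$ such that

$$(A+BK)\mathcal E\subseteq\gamma\mathcal E,\qquad K\mathcal E\subset\operatorname{int}\mathcal U,\qquad \mathcal E\subset\operatorname{int}\mathcal X,\qquad\mathcal X\subseteq r\mathcal E. \tag{2.2}$$

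A small Lyapunov ellipsoid of any stabilizing gain has these properties. A slight dilation of $\mathcal E$ is still admissible and invariant, so $\mathcal E\subset\operatorname{int}\mathcal C$. Define

$$\varepsilon:=\frac{1-\gamma}{3r}\le\frac13,\qquad \theta:=\frac{\varepsilon}{12(m+1)},\qquad \rho:=1-\frac\varepsilon3,\qquad M:=\frac4{\theta\rho}. \tag{2.3}$$

Let $T(x):=\min\{i:x\in S_i(\mathcal E)\}$ be the minimum time to reach $\mathcal E$. Then $T(x)<\infty$ if and only if $x\in\mathcal D$.

The next lemma is a quantitative form of the known fact that interior points of $\mathcal C$ can be steered to the origin [4, 14].

**Lemma 2.3 (Absorption).** *Let $y\in\mathcal D$, $t\in(0,1]$ and $x\in ty+(1-t)\mathcal C$. Then*

$$T(x)\le T(y)+\left\lceil\frac{\log(1/t)}{\log(1+\varepsilon)}\right\rceil .$$

*In particular, $\operatorname{int}\mathcal C\subseteq\mathcal D\subseteq\mathcal C$.*

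*Proof.* A convex combination of trajectories takes $x$ into $t\mathcal E+(1-t)\mathcal C$ in $T(y)$ steps. From this set, applying $K$ to the first component, one step leads into $\gamma t\mathcal E+(1-t)\mathcal C$. Put $t':=\min\{1,(1+\varepsilon)t\}$. Since $\gamma+\varepsilon r\le1$,

$$\gamma t\mathcal E+(1-t)\mathcal C\subseteq\big(\gamma t+(t'-t)r\big)\mathcal E+(1-t')\mathcal C\subseteq t'\mathcal E+(1-t')\mathcal C .$$

Repeating this until the weight equals one gives the bound. An interior point of $\mathcal C$ lies in $(1-t)\mathcal C$ for some $t>0$, so the last claim follows with $y=0$. ∎

Given a setpoint and $w\in[0,1]$, put

$$\mathcal C_w:=(1-w)x^*+w\,\mathcal C,\qquad \mathcal U_w:=(1-w)u^*+w\,\mathcal U,$$

and for $x\in\mathcal C$ put

$$\psi(x):=\min\{w\in[0,1]:x\in\mathcal C_w\}.$$

Both families of sets increase with $w$. Each state of $\mathcal C_w$ can be kept in $\mathcal C_w$ by an input in $\mathcal U_w$. Moreover,

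$$\|x-x^*\|\le\operatorname{diam}(\mathcal X)\,\psi(x). \tag{2.4}$$

**Definition 2.4 (Regular setpoint).** *A setpoint is regular if $x^*\in\mathcal D$ and there is $L>0$ such that $\psi(x)\le L\|x-x^*\|$ for all $x\in\mathcal C$.*

**Lemma 2.5.** *A setpoint is regular in each of the following cases:*

*(a) $x^*\in\operatorname{int}\mathcal C$, which holds whenever the setpoint is strictly admissible;*

*(b) $\mathcal X$ and $\mathcal U$ are polytopes and $x^*\in\mathcal D$.*

*Proof.* If the setpoint is strictly admissible, then for small $s>0$ the law $u^*+K(x-x^*)$ keeps $x^*+s\mathcal E$ invariant within the constraints. Hence $x^*\in\operatorname{int}\mathcal C$.

In both cases $x^*\in\mathcal D$, by Lemma 2.3 in case (a). It suffices to find $\delta>0$ such that

$$x^*+\delta\,\frac{x-x^*}{\|x-x^*\|}\in\mathcal C\qquad\text{for all }x\in\mathcal C\setminus\{x^*\}, \tag{2.5}$$

because then $L=1/\delta$ works. In case (a) this is immediate.

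In case (b), choose $k$ with $x^*\in S_k(\frac12\mathcal E)$. Let $\mathcal P:=S_k(\mathcal X)$, which is a polytope containing $\mathcal C$, and let $s:=1/(2r)$. Every point of $(1-s)x^*+s\mathcal P$ can be steered in $k$ steps into $\frac12\mathcal E+s\mathcal X\subseteq\mathcal E$, so it belongs to $\mathcal C$. A polytope coincides near $x^*$ with its tangent cone at $x^*$. Hence (2.5) holds with $\mathcal P$ in place of $\mathcal C$ for some $\delta_0>0$. It then holds for $\mathcal C$ with $\delta=s\delta_0$. ∎

### 2.1. The layer-based MPC

Write $S_i:=S_i(\mathcal X_s)$ and $S_\infty:=\bigcup_iS_i$. At a state in $S_{(k+1)N}\setminus S_{kN}$, with $k\ge1$, the controller of [1] uses $S_{kN}$ as its target set. In $S_N$ it becomes an MPCT. It is assumed that $(A,B)$ is controllable and that $S_N$ is *contractive*: each of its states has an admissible successor in the interior of $S_N$ relative to $S_\infty$. Theorem 3.8 and Corollary 3.9 of [1] state that every $x^*\in\mathcal X_s$ then attracts all of $S_\infty$ and is asymptotically stable.

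**Remark 2.6.** That statement needs the further condition $\mathcal X_s\subseteq\mathcal D$, since otherwise some point of $S_\infty$ cannot approach the origin under any controller. The condition does not follow from contractivity. For $x(i+1)=2x(i)+u(i)$ with $|x|\le2$ and $|u|\le1$, we have $S_N=S_\infty=[-1,1]$, so $S_N$ is contractive. Yet the only admissible trajectory from $x=1$ is constant. For this reason we work with $\mathcal D$. Corollary 3.11 returns to $S_\infty$.

## 3. The proposed MPC

Fix a setpoint. For $0\le t\le w\le1$ let

$$\Omega(w,t):=(1-w)x^*+(w-t)\,\mathcal C+t\,\mathcal E\ \subseteq\ \mathcal C_w=\Omega(w,0).$$

For $x\in\mathcal C$ define

$$V(x):=\min\left\{\frac{w^2}{t}:\ 0\le t\le w\le1,\ x\in\Omega(w,t)\right\}, \tag{3.1}$$

where $0^2/0:=0$ and $w^2/0:=\infty$ for $w>0$.

The triples $(x,w,t)$ with $x\in\Omega(w,t)$ form the convex hull of $(x^*,0,0)$, $\mathcal C\times\{(1,0)\}$ and $\mathcal E\times\{(1,1)\}$. We call this compact convex set $\mathcal G$. The function $w^2/t$ is convex and lower semicontinuous. Hence the minimum in (3.1) is attained, and $V$ is convex and lower semicontinuous. Also $V\ge\psi$, because $w^2/t\ge w$.

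The safe inputs at the scale of the current state are

$$\omega(x):=\min\{1,2\psi(x)\},\qquad \Gamma_x:=\{u\in\mathcal U_{\omega(x)}:Ax+Bu\in\mathcal C_{\omega(x)}\}. \tag{3.2}$$

The set $\Gamma_x$ is compact and convex. It is nonempty because $x\in\mathcal C_{\omega(x)}$.

For a horizon $N\ge1$ and weights $Q\succeq0$, $R\succ0$, problem $P_N(x,x^*)$ is

$$\min_{u_0,\dots,u_{N-1}}\ \sum_{j=0}^{N-1}\|x_{j+1}-x^*\|_Q^2+\|u_j-u^*\|_R^2 \tag{3.3}$$

subject to

$$x_0=x,\quad x_{j+1}=Ax_j+Bu_j\in\mathcal C,\quad u_j\in\mathcal U,\qquad j\in I_{N-1}, \tag{3.4}$$

$$u_0+\theta(\Gamma_x-\Gamma_x)\subseteq\Gamma_x, \tag{3.5}$$

$$V(x_1)\le\rho\,V(x). \tag{3.6}$$

The control law $\kappa_{MPC}(x)$ is the first optimal input. The numbers $\psi(x)$ and $V(x)$ are evaluated first, each by a convex problem that involves no prediction. Problem $P_N$ then has a compact convex feasible set and a strictly convex cost. The proofs below use only feasibility, so they also apply to other costs and to suboptimal solutions.

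**Property 3.1.** *$V(x)<\infty$ if and only if $x=x^*$ or $x\in\operatorname{int}\mathcal C$.*

Indeed, $\Omega(w,t)\subset\operatorname{int}\mathcal C$ for $t>0$, and each interior point lies in $\Omega(1,t)$ for some $t>0$. The controller therefore has two regimes. In the interior, (3.6) enforces progress. At boundary states other than $x^*$, (3.6) is void and progress must come from the centering constraint (3.5).

### 3.1. Exponential stability: preliminaries

We first explain what (3.5) means and why it can be satisfied.

**Lemma 3.2 (Central inputs).** *Let $\Gamma\subset\mathbb R^m$ be nonempty, compact and convex.*

*(a) There is $u_c$ with $u_c+\frac1{m+1}(\Gamma-\Gamma)\subseteq\Gamma$.*

*(b) We have $u+\theta(\Gamma-\Gamma)\subseteq\Gamma$ if and only if $u\in\theta v+(1-\theta)\Gamma$ for every $v\in\Gamma$.*

*Proof.* (a) Let $u_c$ be the centroid of $\Gamma$ in its affine hull. The classical Minkowski–Radon inequality [6] states that $-(\Gamma-u_c)\subseteq d\,(\Gamma-u_c)$, where $d=\dim\Gamma\le m$. Thus $\Gamma-\Gamma\subseteq(m+1)(\Gamma-u_c)$.

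(b) Assume the inclusion and fix $v\in\Gamma$. The contraction $z\mapsto u+\theta(z-v)$ maps $\Gamma$ into itself. Its fixed point $(u-\theta v)/(1-\theta)$ therefore lies in $\Gamma$. Conversely, if $u-\theta v\in(1-\theta)\Gamma$, then $u+\theta(z-v)\in\Gamma$ for all $z\in\Gamma$. ∎

The next lemma shows that centering is compatible with the decay of $V$.

**Lemma 3.3 (Feasibility).** *Problem $P_N(x,x^*)$ is feasible for every $x\in\mathcal C$, every setpoint and every $N\ge1$.*

*Proof.* It suffices to satisfy (3.5) and (3.6), since then $x_1\in\mathcal C$ and the remaining inputs exist by invariance. If $x=x^*$, then $\Gamma_x=\{u^*\}$ and $u^*$ works. If $V(x)=\infty$, the point $u_c$ given by Lemma 3.2(a) for $\Gamma_x$ works.

Now let $x\ne x^*$ and $V(x)<\infty$. Write $\psi=\psi(x)>0$ and $\omega=\omega(x)$. Let $(w,t)$ attain (3.1), so that $t>0$ and $w\ge\psi$.

*Step 1: $w\le\omega\le2w$.* Suppose $w>2\psi$, and put $a:=\psi/(w-\psi)\in(0,1)$. Combining the points $(x,w,t)$ and $(x,\psi,0)$ of $\mathcal G$ with weights $a$ and $1-a$ gives $x\in\Omega(2\psi,at)$. But

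$$\frac{(2\psi)^2}{at}=\frac{w^2-(w-2\psi)^2}{t}<\frac{w^2}t,$$

which contradicts minimality. So $\psi\le w\le\min\{1,2\psi\}$, and the claim follows.

*Step 2: an input that decreases $V$.* Write $x=(1-w)x^*+(w-t)c+te$ with $c\in\mathcal C$ and $e\in\mathcal E$. Choose $v\in\mathcal U$ with $Ac+Bv\in\mathcal C$, and set

$$\hat u:=(1-w)u^*+(w-t)v+tKe\in\mathcal U_w .$$

Then

$$\hat x:=Ax+B\hat u\in(1-w)x^*+(w-t)\mathcal C+\gamma t\mathcal E\subseteq\mathcal C_w .$$

By Step 1, $\hat u\in\Gamma_x$. We claim that $\hat x\in\Omega(\hat w,\hat t)$ for a pair satisfying

$$\hat w\ge\tfrac23w,\qquad \frac{\hat w^2}{\hat t}\le\frac{V(x)}{1+\varepsilon}. \tag{3.7}$$

If $w\ge(1+\varepsilon)t$, take $(\hat w,\hat t)=(w,(1+\varepsilon)t)$. The membership follows from $\varepsilon t\,\mathcal C+\gamma t\,\mathcal E\subseteq t\,\mathcal E\subseteq\hat t\,\mathcal E$.

If $w<(1+\varepsilon)t$, take $\hat w=\hat t=(1-\varepsilon)w$. Since $-x^*\in r\mathcal E$ and $w-t\le\varepsilon w$,

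$$\hat x-(1-\hat w)x^*\in-\varepsilon wx^*+(w-t)\mathcal C+\gamma t\mathcal E\subseteq(2\varepsilon r+\gamma)w\,\mathcal E\subseteq\hat w\,\mathcal E .$$

The last inclusion uses $2\varepsilon r+\gamma=1-\varepsilon r\le1-\varepsilon$. Here (3.7) holds because $\varepsilon\le1/3$ and $w\le V(x)$.

*Step 3: centering.* Let $\eta:=\varepsilon/12$ and $u_0:=(1-\eta)\hat u+\eta u_c$. Since $\theta=\eta/(m+1)$,

$$u_0+\theta(\Gamma_x-\Gamma_x)\subseteq(1-\eta)\hat u+\eta\Gamma_x\subseteq\Gamma_x,$$

which is (3.5). Since $Ax+Bu_c\in\Omega(\omega,0)$ and $\mathcal G$ is convex,

$$Ax+Bu_0\in\Omega\big((1-\eta)\hat w+\eta\omega,\ (1-\eta)\hat t\big).$$

Now $\omega\le2w\le3\hat w$. Also $(1+2\eta)^2\le(1+6\eta)(1-\eta)$, because $\eta\le1/10$. Therefore

$$V(Ax+Bu_0)\le\frac{(1+2\eta)^2}{1-\eta}\,\frac{\hat w^2}{\hat t}\le\frac{1+\varepsilon/2}{1+\varepsilon}\,V(x)\le\rho V(x).\qquad∎$$

To treat boundary states, we compare the closed loop with a trajectory that the controller never computes. For $W\in[0,1]$, $\alpha\in(0,1]$ and $y\in\mathcal C$, put

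$$\Delta(W,\alpha,y):=(1-W)x^*+W\big(\alpha y+(1-\alpha)\mathcal C\big)\subseteq\mathcal C_W .$$

A point of this set contains the fraction $\alpha$ of the comparison state $y$, at scale $W$. One centered step loses at most a fixed factor of this fraction.

**Lemma 3.4 (Following every trajectory).** *Let $x\in\Delta(W,\alpha,y)$, and let $y^+=Ay+Bv\in\mathcal C$ with $v\in\mathcal U$. Then $\omega(x)\le2W$, and every $u_0$ satisfying (3.5) gives*

$$Ax+Bu_0\in\Delta\big(\omega(x),\ \theta\alpha/2,\ y^+\big).$$

*Proof.* Write $\psi=\psi(x)$ and $\omega=\omega(x)$. We have $\psi\le W$, so $\omega\le2W$. If $x=x^*$, then $\omega=0$ and $u_0=u^*$, and the claim holds.

Let $x\ne x^*$, so that $W>0$. Translate the coordinates so that $(x^*,u^*)=(0,0)$. The dynamics are unchanged, and now $0\in\mathcal C$, $\mathcal C_w=w\mathcal C$ and $\mathcal U_w=w\,\mathcal U$.

We first rewrite $x$ at scale $\omega$. Put $a:=\omega/(2W)\le1$. Then $(1-a)\psi\le\omega/2$. This is clear if $\omega=2\psi$, and if $\omega=1$ it follows from $a\ge1/2$. Hence

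$$x=ax+(1-a)x\in\tfrac\omega2\big(\alpha y+(1-\alpha)\mathcal C\big)+\tfrac\omega2\,\mathcal C .$$

So $x=\omega\big(\frac\alpha2y+(1-\frac\alpha2)c\big)$ for some $c\in\mathcal C$. Choose $v_c\in\mathcal U$ with $c^+:=Ac+Bv_c\in\mathcal C$, and put $\bar v:=\omega\big(\frac\alpha2v+(1-\frac\alpha2)v_c\big)$. Then

$$Ax+B\bar v=\omega\big(\tfrac\alpha2y^++(1-\tfrac\alpha2)c^+\big),$$

so $\bar v\in\Gamma_x$. By Lemma 3.2(b), $u_0=\theta\bar v+(1-\theta)v'$ for some $v'\in\Gamma_x$. Consequently

$$Ax+Bu_0\in\theta(Ax+B\bar v)+(1-\theta)\omega\,\mathcal C\subseteq\omega\big(\tfrac{\theta\alpha}2y^++(1-\tfrac{\theta\alpha}2)\mathcal C\big).\qquad∎$$

From now on, $x(i)$ denotes the closed-loop state, with $u(i)=\kappa_{MPC}(x(i))$.

**Lemma 3.5 (Decay estimate).** *If $x(0)\in\Delta(W,\alpha,y)$ with $y\in\mathcal D$, then*

$$\psi(x(i))\le\frac W\alpha\,M^{T(y)}\rho^{\,i}\qquad\text{for all }i\ge0 .$$

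*Proof.* Let $T=T(y)$, and take an admissible trajectory $y_0=y,y_1,\dots$ with $y_T\in\mathcal E$. By Lemma 3.4 and induction, for $i\le T$ we have

$$x(i)\in\Delta(W_i,\alpha_i,y_i),\qquad W_i\le2^iW,\qquad \alpha_i=(\theta/2)^i\alpha .$$

For these $i$, therefore, $\psi(x(i))\le2^iW\le(W/\alpha)(4/\theta)^T\rho^{\,i-T}$.

Since $y_T\in\mathcal E$, we also have $x(T)\in\Omega(W_T,\alpha_TW_T)$. Hence

$$V(x(T))\le W_T/\alpha_T\le(W/\alpha)(4/\theta)^T .$$

For $i\ge T$, constraint (3.6) gives $\psi(x(i))\le V(x(i))\le(W/\alpha)(4/\theta)^T\rho^{\,i-T}$. In both ranges this is the stated bound. ∎

### 3.2. Exponential stability: main theorem

**Theorem 3.6 (Exponential attractivity and exact maximal domain).** *Let Assumption 2.1 hold and let $N\ge1$. Let $M$ and $\rho<1$ be the constants in (2.3), which depend on neither the horizon nor the setpoint.*

*(i) Problem $P_N$ is feasible on $\mathcal C$ for every setpoint. Both $\mathcal C$ and $\mathcal D$ are invariant for the closed loop, under arbitrary changes of the setpoint.*

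*(ii) For every constant setpoint $(x^*,u^*)\in\mathcal Z_s$, every $x(0)=x\in\mathcal D$ and every $i\ge0$,*

$$\|x(i)-x^*\|\le\operatorname{diam}(\mathcal X)\,M^{T(x)}\rho^{\,i},\qquad \|u(i)-u^*\|\le2\operatorname{diam}(\mathcal U)\,M^{T(x)}\rho^{\,i}.$$

*(iii) If the setpoint is regular, in particular if it is strictly admissible, the closed-loop domain of attraction equals $\mathcal D(x^*)=\mathcal D$. That is, the closed loop converges to $x^*$ from a state if and only if some admissible trajectory does.*

*Proof.* (i) Feasibility is Lemma 3.3, and $\mathcal C$ is invariant by (3.4). Let $x\in\mathcal D$, and let $x^*$ be the current setpoint. If $x=x^*$, the state does not move. Otherwise, choose an admissible successor $y^+\in\mathcal D$ of $x$, and apply Lemma 3.4 with $y=x$ and $W=\alpha=1$. The closed-loop successor lies in $ty^++(1-t)\mathcal C$ with $t=\theta\omega(x)/2>0$. By Lemma 2.3 it belongs to $\mathcal D$.

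(ii) Since $x\in\Delta(1,1,x)$, Lemma 3.5 gives $\psi(x(i))\le M^{T(x)}\rho^i$. The state bound follows from (2.4). The input bound follows from $u(i)\in\mathcal U_{\omega(x(i))}$ and $\omega\le2\psi$.

(iii) By (ii), the closed-loop domain contains $\mathcal D$. It is contained in $\mathcal D(x^*)$ by definition. It remains to show that $\mathcal D(x^*)\subseteq\mathcal D$. By regularity, an admissible trajectory converging to $x^*$ eventually has $\psi\le1/2$, so it enters $\frac12x^*+\frac12\mathcal C$. Since $x^*\in\mathcal D$, this set lies in $\mathcal D$ by Lemma 2.3. Hence so does the initial state. ∎

**Corollary 3.7 (Exponential stability).** *A regular setpoint is exponentially stable relative to $\mathcal C$. If $x(0)\in\mathcal C$ and $\|x(0)-x^*\|\le1/(2L)$, then*

$$\|x(i)-x^*\|\le4L\operatorname{diam}(\mathcal X)\,M^{T(x^*)}\rho^{\,i}\,\|x(0)-x^*\| .$$

*Proof.* Since $\psi_0:=\psi(x(0))\le1/2$, we have $x(0)\in\mathcal C_{\psi_0}=\Delta(2\psi_0,\frac12,x^*)$. Lemma 3.5 with $y=x^*$ gives $\psi(x(i))\le4\psi_0M^{T(x^*)}\rho^i$. Now use (2.4) and Definition 2.4. ∎

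**Corollary 3.8 (Settling time).** *Let the setpoint be regular, let $x(0)=x\in\mathcal D$, and let $0<\delta\le1/(2L)$. Let $T_\delta(x)$ be the earliest time at which some admissible trajectory from $x$ is within distance $\delta$ of $x^*$. Then $\|x(i)-x^*\|\le\delta$ for all*

$$i\ge\frac{\big(T_\delta(x)+T(x^*)+k_0\big)\log M+\log(\operatorname{diam}(\mathcal X)/\delta)}{\log(1/\rho)},\qquad k_0:=\left\lceil\frac{\log2}{\log(1+\varepsilon)}\right\rceil .$$

*Proof.* At time $T_\delta(x)$, that trajectory lies in $\frac12x^*+\frac12\mathcal C$. Lemma 2.3 gives $T(x)\le T_\delta(x)+T(x^*)+k_0$. Apply Theorem 3.6(ii). ∎

**Remark 3.9 (Other setpoints).** For a setpoint that is not regular, we prove geometric convergence from all of $\mathcal D$, but we do not claim Lyapunov stability or exact maximality. Any states of $\mathcal D(x^*)$ that the controller misses lie on $\partial\mathcal C$, and by Lemma 2.3 no admissible input can move them off $\partial\mathcal C$.

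**Remark 3.10 (Implementation).** Suppose that $\mathcal U$ and $\mathcal C$ are polytopes, so that $\Gamma_x=\{v:Hv\le g\}$. By Lemma 3.2(b) and linear programming duality, (3.5) holds if and only if there is a matrix $\Lambda$ with nonnegative entries such that

$$\Lambda H=-H,\qquad Hu_0+\theta\Lambda g\le(1-\theta)g .$$

With $\mathcal E$ ellipsoidal or polytopic, $P_N$ is then a second-order cone program.

If $\mathcal C$ is not available, one may replace $\mathcal X$ by $S_k(\mathcal E)$ for some $k\ge1$. This set is a polytope when $\mathcal X$, $\mathcal U$ and $\mathcal E$ are. For the modified system, (2.2) holds with the same constants, and both maximal sets $\mathcal C$ and $\mathcal D$ become $S_k(\mathcal E)$. Theorem 3.6 thus applies on all of $S_k(\mathcal E)$, for the setpoints in that set. By Lemma 2.3, $S_k(\mathcal E)$ contains the original set $\mathcal C$ scaled by $1-(1+\varepsilon)^{-k}$.

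Finally, the attractivity asserted in [1] is obtained whenever it is possible at all.

**Corollary 3.11 (Attractivity in $S_\infty$).** *The following are equivalent:*

*(a) some controller respecting the constraints makes the origin attract all of $S_\infty$;*

*(b) $\mathcal X_s\subseteq\mathcal D$;*

*(c) for every $N\ge1$ and every setpoint, $\kappa_{MPC}$ gives geometric convergence from all of $S_\infty$.*

*If these hold and $\mathcal X$, $\mathcal U$ are polytopes, every setpoint is exponentially stable relative to $\mathcal C$ and has the exact maximal domain of attraction.*

*Proof.* Since $\mathcal X_s\subseteq S_\infty$, (a) implies (b). Condition (b) gives $S_\infty\subseteq\mathcal D$, so Theorem 3.6(ii) gives (c). Clearly (c) implies (a). The last statement follows from Lemma 2.5(b), Theorem 3.6(iii) and Corollary 3.7. ∎

## 4. Illustrative examples

### 4.1. Boundary states and layers

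Consider the controllable system with state $x=(a,b)$,

$$a^+=2a-u,\qquad b^+=3b-2u,$$

with constraints $|u|\le1$, $|a|\le2$ and $|b-a|\le1/6$. Its equilibrium states are the points $(a,a)$ with $|a|\le1$.

The points $p_k:=(1-2^{-k},1-3^{-k})$ satisfy the constraints. The input $u=1$ maps $p_k$ to $p_{k-1}$, and $p_0=0$. Hence $p_k\in\mathcal D$. Starting from $p_k+(0,s)$, with $k\ge1$, we have

$$b(k-1)-a(k-1)=\frac16+3^{k-1}s+\sum_{j=0}^{k-2}\big(2\cdot3^{k-2-j}-2^{k-2-j}\big)\big(1-u(j)\big).$$

The coefficients in the sum are positive. For $s>0$ the state constraint is therefore violated, so $p_k\in\partial\mathcal C$. For $s=0$ the inputs $u(0)=\dots=u(k-2)=1$ are forced. Every admissible trajectory from $p_k$ thus starts with the $k$ boundary states $p_k,\dots,p_1$.

If $a>1$, then $a-1$ at least doubles at each step. So the only admissible trajectory from $(1,1)=\lim p_k$ is constant, and $\mathcal D$ is neither open nor closed. Moreover, $p_k\in S_\infty\setminus S_N$ for $k>N$. Hence $(1,1)$ is not interior to $S_N$ relative to $S_\infty$, and the contractivity assumption of [1] fails for every $N$. Theorem 3.6 nevertheless gives convergence from every $p_k$ to every setpoint, with $N=1$.

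The centering constraint cannot simply be dropped. Append an independent subsystem $c^+=2c-v$ with $|c|\le2$ and $|v|\le1$. Take the origin as setpoint, with $N=1$, $Q=I$ and $R=3I$. The state $(p_2,2/3)$ belongs to $\mathcal D\cap\partial\mathcal C$, so (3.6) is void there. Without (3.5), the optimizer minimizes $(4/3-v)^2+3v^2$ and selects $v=1/3$. This gives $c^+=1$, from which no admissible input can reduce $c$.

### 4.2. A third-order system with no semialgebraic solution

The controller uses the set $\mathcal C$, which may have no finite algebraic description. Some ingredient of this kind is unavoidable, even with box constraints. Consider the controllable system

$$x^+=A(x-\mathbf 1u),\qquad A=\operatorname{diag}(2,3,5),\quad \mathbf 1=(1,1,1)',\quad\mathcal U=[-1,1],\quad\mathcal X=[-3,3]^3. \tag{4.1}$$

**Proposition 4.1.** *For system (4.1), no static state feedback with semialgebraic graph produces admissible trajectories from all of $\operatorname{int}\mathcal C$. In particular, none has domain of attraction $\mathcal D$.*

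*Proof.* Put $b_j:=A^{-j}\mathbf 1$. Since $x(0)=\sum_{j<i}u(j)b_j+A^{-i}x(i)$, every admissible trajectory has $x(0)=\sum_{j\ge0}u(j)b_j$. Conversely, such sums lie in $[-2,2]^3$ and form a control invariant set. Thus

$$\mathcal C=\Big\{\sum_{j\ge0}u_jb_j:|u_j|\le1\Big\}.$$

For $k\ge2$ choose $\xi\ne0$ orthogonal to $b_0$ and $b_k$. By Rolle's theorem, the function

$$f(s):=\xi_12^{-s}+\xi_23^{-s}+\xi_35^{-s}$$

has at most two real zeros, counted with multiplicity. These are $0$ and $k$. After a change of sign if necessary, $f>0$ on $(0,k)$ and $f<0$ on $(k,\infty)$. Define

$$q_k:=\sum_{0<j<k}b_j-\sum_{j>k}b_j=\Big(1-3\cdot2^{-k},\ \ \tfrac12-2\cdot3^{-k},\ \ \tfrac14-\tfrac32\cdot5^{-k}\Big)'.$$

For $u\in[-1,1]$, the point $x=q_k+u\mathbf 1$ lies in $\mathcal C$ and satisfies $\xi'x=\sum_j|f(j)|$. Every representation $x=\sum u_jb_j$ with $|u_j|\le1$ must therefore have $u_j=\operatorname{sign}f(j)$ for $j\ne0,k$. As $b_0$ and $b_k$ are independent, it also has $u_0=u$. So $u$ is the only input in $\mathcal U$ that keeps $x$ in $\mathcal C$.

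Suppose that $\kappa$ is a semialgebraic feedback producing admissible trajectories from all of $\operatorname{int}\mathcal C$. Its graph has empty interior in $\mathbb R^4$, so it lies in the zero set of a nonzero polynomial $p(x,u)$ [5]. Approach $q_k+u\mathbf 1$ by interior points of $\mathcal C$. By compactness and the uniqueness just proved, the values of $\kappa$ at these points tend to $u$. Hence

$$p(q_k+u\mathbf 1,u)=0\qquad\text{for all }k\ge2,\ u\in[-1,1].$$

Fix $u\in[-1,1]$ with $p(\cdot,u)\not\equiv0$. An invertible affine change of variables gives a nonzero polynomial that vanishes at $(2^{-k},3^{-k},5^{-k})$ for all $k\ge2$. That is,

$$\sum_\nu c_\nu\,(2^{\nu_1}3^{\nu_2}5^{\nu_3})^{-k}=0\qquad\text{for all }k\ge2,$$

where the sum is finite and nonempty and the $c_\nu$ are nonzero. The bases are distinct by unique factorization. The term with the smallest base dominates as $k\to\infty$, which is a contradiction. ∎

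By the Tarski–Seidenberg theorem [5], a fixed quadratic, second-order cone or semidefinite program has a semialgebraic solution map if its data depend semialgebraically on the state. No memoryless MPC of this kind with a unique optimal first input attains $\mathcal D$ for (4.1), whatever its horizon. The controller of Section 3 attains it with $N=1$.

## 5. Conclusions

For a stabilizable linear system with compact convex constraints containing the origin in their interiors, one prediction step and two fixed sets suffice to reach every admissible steady state asymptotically from the whole set $\mathcal D$. The convergence is geometric, with one rate for all setpoints, and no contractivity of the maximal invariant set is needed. Regular setpoints are exponentially stable and have the exact maximal domain of attraction.

The results are nominal, the constants in (2.3) are conservative, and continuity of the feedback is not asserted. Robustness, and exact maximality at setpoints that are not regular, are left open.
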